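# Causal contextual bandits with few data requests: the minimax trade-off between logs, budget and adaptivity

Claude

*Autonomous unpublished manuscript*

In the causal contextual bandit of Subramanian and Ravindran (2024), an agent that knows a causal graph reads a log and then buys one table of targeted experiments. We determine how far the regret guarantee for this model can be improved, for one request and for any number $r$ of successive requests. We assume unit costs, finite-valued observed variables, and an ancestral set of main context variables. Suppose there are $M$ main contexts, $K$ actions, and conditional probability tables of total size $D$, where $16\log_2M\le D\le M$. We find the minimax expected simple regret, in the worst case over such graphs and up to logarithmic factors, for every budget, log size and level of logging overlap.

For small target regret $\epsilon$, the rate has a threshold in the log size. About $D/\epsilon$ logged records, from any logging policy, let one request succeed with about $KD/\epsilon^2$ experiments. If the log is shorter by a logarithmic factor, some graph requires $(KM)^{1/r}D^{1-1/r}$ experiments. With no log, the worst-case budget is about $KM/\epsilon^2$ for one request, and about $KD/\epsilon^2+(KM)^{1/r}D^{1-1/r}/\epsilon$ for $r\ge2$. The upper bound holds on every graph satisfying the assumptions and has no separate dependence on depth.

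**KEYWORDS** causal contextual bandits, minimax lower bounds, logged data, batched experiments, simple regret

## 1 Introduction

A causal graph helps a contextual bandit agent because different contexts share conditional probability tables. To learn a shared table, the agent must run experiments that reach its rows. Which experiments do so depends on other unknown tables. A sequential agent can find this out as it goes, but an agent that orders all its experiments at once cannot.

Subramanian and Ravindran (2024) introduced this one-shot problem. For their algorithm CoBA they prove a regret bound of order $\sqrt{M_{\mathcal C}/(mB)}$, up to logarithmic and lower-order terms. Here $B$ is the budget, $M_{\mathcal C}$ counts the joint values of all context variables, and $m$ is the smallest logging probability. The bound requires unit costs, $m>0$, and a log of size $L\ge\alpha B$ for a constant $\alpha>0$. Its proof obtains all its accuracy from the log, so it leaves open what the requested experiments can achieve.

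We keep unit costs, remove both conditions on the log, and allow $r$ requests. Write $a\wedge b=\min\{a,b\}$. With $M,K,D$ as in the abstract, the governing rate is

$$
\Phi_r=\left(1\wedge\sqrt{\frac{D}{B/K+mL}}\right)+\left(1\wedge\frac{D}{L+1}\right)(1\wedge\psi_r),\tag{1}
$$

where

$$
\psi_1=\sqrt{\frac{KM}{B}},\qquad \psi_r=\frac{(KM)^{1/r}D^{1-1/r}}{B}\quad(r\ge2).
$$

The first term is the cost of estimating the tables. The second is the mass of contexts that the log fails to represent, multiplied by the error that limited adaptivity forces on those contexts.

### 1.1 Motivating example

A software team wants to test variants of the last page of a sign-up flow. Whether a user passes each step depends on the previous step and on one device setting. The number of device profiles is exponential in the number of steps, whereas the total table size is linear. A variant can be tested only on profiles that reach the last page, and the team does not know which these are. It can learn about them from old traffic or from pilot experiments. Equation 1 compares these two resources.

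### 1.2 Framework

The agent knows the graph and receives a log. It then places $r$ requests, each specifying a number of samples for every context-action pair, and sees the answer to each request before choosing the next. Finally it outputs a policy that uses only the main context. The case $r=1$ is the original one-shot protocol, and $r=B$ is fully sequential targeting. Section 2.1 gives the formal model.

### 1.3 Contributions

All results use the assumptions of Section 2.1.4.

1. We give an algorithm whose expected regret is at most $\Phi_r$ times logarithmic factors on every graph (Theorem 3.1). It does not need to know $m$, which may be zero.
2. For $16\log_2M\le D\le M$, we construct one graph of in-degree three on which every agent has worst-case regret $\Omega(\Phi_r/\log M)$, for all $r,B,L,m$ (Theorem 3.2).
3. With one request and no log, the lower bound $\Omega(1\wedge\sqrt{KM/B})$ holds on *every* graph in which each main variable reaches the reward directly or through nontrivial auxiliary variables (Proposition 3.3).
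4. We derive the threshold $L\approx D/\epsilon$ and the optimal worst-case budgets without a log, for $\epsilon=O(1/\log M)$ (Corollary 3.4).

### 1.4 Related work

Causal bandits were introduced by Lattimore et al. (2016), and targeted interventions by Subramanian and Ravindran (2022). Yabe et al. (2018) handle unknown tables on general graphs. They truncate small entries to estimate reaching probabilities with relative accuracy, and then optimize a design. Their exploration proceeds one node at a time.

The closest work on limited adaptivity is that of Zhang et al. (2022), on cumulative regret in reinforcement learning. They use a number of batches at least linear in the horizon, and prove that a nearly linear number is necessary for polynomial guarantees. We borrow the removal of infrequent transitions and the use of a Kiefer and Wolfowitz (1960) design from this line of work. Their count threshold grows quadratically with the horizon. Ours is polylogarithmic, which is needed to obtain the right power of $D$. We also determine the regret when there are far fewer batches than layers.

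Zanette et al. (2021) and Pacchiano et al. (2023) use offline contexts to plan static experiments whose contexts are drawn by the environment. The latter also separate static from adaptive designs. Brunskill et al. (2026) let the learner choose contexts in a linear model. Shahverdikondori et al. (2026) obtain tight rates for chosen contexts with unrelated rewards, and note the rate $\sqrt{KM/B}$ when nothing is known about the population. To our knowledge, no earlier work gives matching bounds jointly in the log size, budget and number of requests for unknown causal tables.

Three other ingredients have precedents:

- Geometric interpolation in the number of batches appears in active learning (Yang and Carbonell, 2013), and our reweighting is in the spirit of Clarkson (1995).
- Lemma 2 adapts the composition argument of differential privacy (Dwork et al., 2010; Feldman and Zrnic, 2021).
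- The lower bound combines the standard combination lock with the standard change of measure (Lattimore and Szepesvári, 2020).

## 2 Methodology

### 2.1 Problem formalism

#### 2.1.1 Underlying model

The agent knows a directed acyclic graph $\mathcal G$ on main context variables $\mathcal C^A$, auxiliary context variables $\mathcal C^B$, an action $X$, and a reward $Y\in\{0,1\}$. It knows their finite value sets but not their conditional distributions. A *context* $c$ is a value of $\mathcal C^A$, and $p$ is its distribution.

A *row* $j$ consists of a variable $V\in\mathcal C^B\cup\{Y\}$ and a value of its parents other than $X$. Put $q_j=|\mathsf{val}(V)|$. An auxiliary row carries one distribution $P_j$. A reward row carries one distribution $P_{j,x}$ for each action. The *size* of the graph is $D=\sum_jq_j$.

**TABLE 1** Main notation.

| Notation | Meaning |
|---|---|
| $M$, $K\ge2$ | Numbers of contexts and actions |
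| $D$ | Size of the graph |
| $L\ge0$, $B\ge1$, $r\ge1$ | Log size, budget, number of requests |
| $m\in[0,1/K]$ | Lower bound on the logging probabilities |
| $\mu(c,x)$ | Mean reward of action $x$ in context $c$ |
| $w_c(j)$ | Probability that a sample with context $c$ uses row $j$ |

#### 2.1.2 Protocol

The log consists of $L$ independent records of all variables. The unknown logging policy gives each action probability at least $m$, whatever the values of the parents of $X$.

A requested sample for $(x,c)$ draws $\mathcal C^B$ and $Y$ from their tables with $x$ and $c$ fixed. The agent may randomize and may choose request sizes adaptively. It may request at most $B$ samples in total.

#### 2.1.3 Objective

The regret of the returned policy $\hat\phi$ is

$$
\mathit{Regret}=\sum_cp(c)\Big[\max_x\mu(c,x)-\mu(c,\hat\phi(c))\Big].
$$

Let $R_r(\mathcal G)$ be the infimum over agents of the supremum of $\mathbb E[\mathit{Regret}]$ over models and logging policies as above.

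We allow contexts of probability zero to be targeted. The expected regret of a fixed agent is continuous in the tables, so requiring all context probabilities to be positive would not change $R_r(\mathcal G)$.

#### 2.1.4 Assumptions

All variables are observed during learning. The only child of $X$ is $Y$, and $Y$ has no children. The set $\mathcal C^A$ contains its own ancestors, which is the sufficient condition given by Subramanian and Ravindran (2024) for their factorization. Each requested sample costs one.

### 2.2 Solution approach

#### 2.2.1 Overall idea

The agent builds two estimates of $\mu$. The first comes from replaying logged contexts. It is accurate except on contexts of expected total mass at most $D/(L+1)$.

The second has an error guarantee at every context. The first $r-1$ requests identify paths through the graph whose probabilities are known up to a constant factor. The last request estimates the reward on those paths using shared tables, and the reward on the remaining paths by direct sampling.

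The agent projects the first estimate onto a confidence interval around the second. This gives the product in Equation 1.

#### 2.2.2 Paths, regions and scores

Set

$$
\Lambda=rKD(B+L),\qquad \iota=3\ln\Lambda,\qquad \delta=e^{-\iota},\qquad \tau=25\iota^3.
$$

List the auxiliary variables in topological order as $Z=(Z_1,Z_2,\dots)$. A *path* $h$ assigns values to an initial segment of this list. Given $c$, it has a probability $P_c(h)$ and determines the next row $j(h)$ to be used. This is a reward row when $h$ is complete.

A *region* $\mathcal T$ is a set of paths that contains the empty path and is closed under taking prefixes. Define

$$
w_c(j;\mathcal T)=\sum_{h\in\mathcal T:\,j(h)=j}P_c(h),\qquad
\mu(c,x;\mathcal T)=\mathbb P_{c,x}(Z\in\mathcal T,\ Y=1).
$$

A *batch* is a collection of at most $B+L$ records that are independent given the information used to specify their distributions. Suppose a batch visits a $q$-valued distribution $n$ times and sees value $v$ on $n(v)$ of these visits. The empirical and smoothed estimates are

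$$
\hat P(v)=\frac{n(v)}n,\qquad \tilde P(v)=\frac{n(v)+\iota}{n+q\iota},
$$

with $\hat P$ uniform if $n=0$. We write $\hat w$ for $w$ computed from $\hat P$, and $\tilde\mu$ for $\mu$ computed from $\tilde P$.

Give an auxiliary row with $n_j$ visits the charge $\sigma_j=1\wedge(3q_j\tau/n_j)$, equal to 1 if $n_j=0$. A path is *trusted* for $c$ if each of its steps $(j,v)$ has $n_j(v)\ge\tau$ and the charges of its steps sum to less than 1. The trusted paths form a region $\mathcal T_c$. The *score* of $c$ is

$$
u(c)=16\sum_{j\text{ auxiliary}}\sigma_j\,\hat w_c(j;\mathcal T_c)+2D\delta.\tag{2}
$$

#### 2.2.3 Algorithm

Put $N=\lfloor B/(4K)\rfloor$ and $N_0=\lfloor B/(4r)\rfloor$. If $B\ge4rK$, define

$$
\gamma=\frac{900D\tau}{N_0},\qquad \xi=\left(\frac{M\gamma^{r-1}}N\right)^{1/r},\qquad
\Psi=\begin{cases}5\iota\sqrt{M/N},&r=1,\\ 41\iota\sqrt{D/N}+5\iota\xi,&r\ge2.\end{cases}
$$

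If $B<4rK$, set $\Psi=\infty$, request only the replay batch below, and act greedily on $\mu^{\rm log}$.

**Algorithm 1 (learning phase).**

1. Start with $W(c)=1$ for all $c$. For $t=1,\dots,r-1$, draw $N_0$ contexts independently with probabilities proportional to $W$. Request one sample for each, with any fixed action. Compute scores $u_t$ from this batch alone, and replace $W(c)$ by $W(c)u_t(c)$.
2. If $r\ge2$, choose for each $c$ a batch $t$ minimizing $u_t(c)$. Let $u(c)$, $\mathcal T_c$ and $\hat w_c(j;\mathcal T_c)$ refer to that batch. Find a distribution $\nu$ on contexts that maximizes
$$
\sum_jq_j\ln\big(1+N\hat w_\nu(j)\big),\qquad \hat w_\nu(j)=\sum_c\nu(c)\hat w_c(j;\mathcal T_c).\tag{3}
$$
3. Place a last request consisting of three separate batches.
   - *Shared* (if $r\ge2$): for each action, $N$ samples with contexts drawn independently from $\nu$.
   - *Direct*: for each $(x,c)$, $N_c=\lfloor NW(c)/\sum_{c'}W(c')\rfloor$ samples.
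   - *Replay* (if $L\ge1$): for each action, $N$ samples with contexts drawn independently and uniformly from the $L$ logged contexts.

Step 1 and each of the three final batches cost at most $B/4$.

**Algorithm 2 (inference phase, at context $c$).** Averages of empty samples are zero.

1. If $r=1$, let $\mu^{\rm exp}(c,x)$ be the mean reward of the direct samples for $(x,c)$. If $r\ge2$, let it be the sum of two terms:
   - $\tilde\mu(c,x;\mathcal T_c)$, computed from the shared batch;
   - the frequency of $\{Z\notin\mathcal T_c,\ Y=1\}$ among the direct samples for $(x,c)$, capped at $u(c)$.
2. Let $\mu^{\rm log}(c,x)$ be $\tilde\mu(c,x)$, computed from the log and the replay batch together.
3. Project $\mu^{\rm log}(c,x)$ onto $[\mu^{\rm exp}(c,x)-\Psi,\ \mu^{\rm exp}(c,x)+\Psi]$. Return an action with the largest projected value.

## 3 Theoretical results

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

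### 3.1 Regret bound

**Theorem 3.1 (Regret bound).** *On every graph satisfying Section 2.1.4, and for all $r,B,L,m$, Algorithms 1 and 2 satisfy*

$$
\mathbb E[\mathit{Regret}]=O(r\iota^4\Phi_r).
$$

*By using fewer requests when necessary, the leading factor $r$ can be replaced by $r\wedge(\lceil\ln KM\rceil+1)$.*

The proof occupies Sections 3.1.1 to 3.1.5.

#### 3.1.1 Concentration and smoothed tables

If $S$ is a sum of independent Bernoulli variables and $\mathbb ES=\lambda$, then

$$
\mathbb P\big(|\sqrt S-\sqrt\lambda|>\sqrt\iota\big)\le2\delta.\tag{4}
$$

This follows from the Chernoff bounds and the inequality $s\ln(s/\lambda)-s+\lambda\ge(\sqrt s-\sqrt\lambda)^2$.

Call a batch *regular* if every distribution $P_j$ or $P_{j,x}$, with $n$ visits and $\lambda$ expected visits, satisfies

$$
|\sqrt n-\sqrt\lambda|\le\sqrt\iota,\qquad \big|\sqrt{n(v)}-\sqrt{nP(v)}\big|\le\sqrt\iota\quad\text{for all }v.\tag{5}
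$$

Each record visits a distribution at most once, so Equation 4 applies to $n$. For the second condition, generate successive visits to each distribution from its own i.i.d. sequence, and apply Equation 4 to each prefix of that sequence. A batch is therefore irregular with probability at most $4KD(B+L)\delta$.

**Lemma 1.** *Suppose a regular batch has at least $\lambda_j$ expected visits to each distribution in row $j$. Then for all $c,x$ and all regions $\mathcal T$,*

$$
|\tilde\mu(c,x;\mathcal T)-\mu(c,x;\mathcal T)|\le5\iota\left(\sum_j\frac{q_jw_c(j;\mathcal T)}{1+\lambda_j}\right)^{1/2}.
$$

*Proof.* Consider one distribution with $n\ge1$ visits. Put $A_v=nP(v)$ and $G_v=n(v)+\iota$. Using $\ln y\le y-1$ and $\sum_v(A_v-G_v)=-q\iota$, we get

$$
\mathrm{KL}(P\|\tilde P)=\frac1n\sum_vA_v\ln\frac{A_v}{G_v}+\ln\left(1+\frac{q\iota}n\right)\le\frac1n\sum_v\frac{(A_v-G_v)^2}{G_v}.
$$

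Equation 5 gives $|A_v-G_v|\le2\sqrt{\iota n(v)}+2\iota$, so the divergence is at most $8q\iota/n$. For $n=0$ it is at most $\ln q$. Also $1+\lambda\le1+2n+2\iota\le5\iota\max\{n,1\}$. In both cases,

$$
\mathrm{KL}(P\|\tilde P)\le\frac{40q\iota^2}{1+\lambda}.
$$

Now reveal a sample one variable at a time, stopping when its path leaves $\mathcal T$ or when $Y$ is revealed. By the chain rule, the divergence between the laws of this stopped sample under $P$ and $\tilde P$ is the sum of the row divergences, weighted by $w_c(j;\mathcal T)$. The stopped sample determines the event $\{Z\in\mathcal T,Y=1\}$, so Pinsker's inequality finishes the proof. ∎

#### 3.1.2 Relative accuracy on trusted paths

Multiplying entrywise error bounds along a path would introduce a dependence on its length. The next lemma avoids this by bounding a moment of the likelihood ratio.

**Lemma 2.** *For a regular batch, every context $c$ and every row $j$,*

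$$
w_c(j;\mathcal T_c)\le8\hat w_c(j;\mathcal T_c)+\delta,\qquad \hat w_c(j;\mathcal T_c)\le8w_c(j;\mathcal T_c)+\delta.
$$

*Proof.* Let $(Q,Q')$ be either $(P,\hat P)$ or $(\hat P,P)$. Fix an auxiliary row with charge $\sigma<1$, and let $F=\{v:n(v)\ge\tau\}$. For $v\in F$, put $y_v=\sqrt{Q'(v)/Q(v)}-1$.

Equation 5 gives $|\sqrt{Q(v)}-\sqrt{Q'(v)}|\le\sqrt{\iota/n}$. Since $\sqrt\tau=5\iota\sqrt\iota$, it follows that

$$
Q(F^c),\,Q'(F^c)\le\frac{2q\tau}n,\qquad |y_v|\le\frac1{4\iota},\qquad \sum_{v\in F}Q(v)y_v^2\le\frac{q\iota}n.\tag{6}
$$

For $|y|\le1/(4\iota)$, Taylor's theorem gives $(1+y)^{-2\iota}\le1-2\iota y+12\iota^2y^2$. Moreover, $-2Q(v)y_v=Q(v)y_v^2+Q(v)-Q'(v)$, and $Q(F)-Q'(F)\le Q'(F^c)$. Hence

$$
\sum_{v\in F}Q(v)\left(\frac{Q(v)}{Q'(v)}\right)^{\iota}\le1+\frac{\iota q}n\big(\iota+2\tau+12\iota^2\big)\le1+\iota\sigma\le e^{\iota\sigma}.
$$

Let $\sigma(h)$ be the total charge of a path. Every trusted path extends a trusted prefix by a value in $F$, at a row of charge below 1. Induction on $i$ therefore gives

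$$
\sum_{h\in\mathcal T_c,\ |h|=i}Q_c(h)\left(\frac{Q_c(h)}{Q'_c(h)}\right)^{\iota}e^{-\iota\sigma(h)}\le1.
$$

As $\sigma(h)<1$, the trusted paths of length $i$ with $Q_c(h)>e^2Q'_c(h)$ have total $Q_c$-mass at most $e^{-\iota}=\delta$. All paths leading to a given row have the same length, and $e^2<8$. This proves both inequalities. ∎

**Lemma 3.** *For a regular batch, $\mathbb P_c(Z\notin\mathcal T_c)\le u(c)$ for every $c$. If the batch consists of $N_0$ samples with contexts drawn independently from $\nu_0$, then also $\sum_c\nu_0(c)u(c)\le\gamma$.*

*Proof.* Sums over $j$ in this proof range over auxiliary rows. A sample can leave $\mathcal T_c$ in two ways.

- It takes a value with $n_j(v)<\tau$. At row $j$ this has probability at most $\sigma_j$, by Equation 6 if $\sigma_j<1$ and trivially otherwise.
- The charges of the rows that it reaches from trusted prefixes sum to at least 1.

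Each event has probability at most $\sum_j\sigma_jw_c(j;\mathcal T_c)$, by the union bound and Markov's inequality respectively. Lemma 2 and Equation 2 give the first claim.

For the second claim, let $\lambda_j=N_0\sum_c\nu_0(c)w_c(j)$. Equation 5 gives $\lambda_j\sigma_j\le2(n_j+\iota)\sigma_j\le7q_j\tau$. By Lemma 2 and $\delta\le1/N_0$,

$$
\sum_c\nu_0(c)u(c)\le\frac{128}{N_0}\sum_j\lambda_j\sigma_j+18D\delta\le\frac{900D\tau}{N_0}.\qquad∎
$$

#### 3.1.3 Accuracy at an arbitrary context

**Lemma 4.** *Suppose $B\ge4rK$, and fix $c$. With probability $1-O(\Lambda^{-2})$, every action satisfies $|\mu^{\rm exp}(c,x)-\mu(c,x)|\le\Psi$.*

*Proof.* By Equation 4, except with probability $2\delta$, the frequency of an event of probability $\theta$ in $N_c\ge1$ samples has error at most

$$
2\sqrt{\iota\theta/N_c}+\iota/N_c.\tag{7}
$$

For $r=1$, the claim is trivial if $N<M$. Otherwise $N_c\ge N/(2M)$, and Equation 7 proves it.

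Let $r\ge2$. We may assume that the batches of Step 1 and the shared batch are regular, and that Equation 7 holds for the $K$ direct estimates at $c$. These events fail with total probability $O(\Lambda\delta)=O(\Lambda^{-2})$.

*Trusted paths.* At the maximizer $\nu$ of Equation 3, the derivative toward the point mass at $c$ is nonpositive. Thus

$$
\sum_j\frac{q_j\hat w_c(j;\mathcal T_c)}{1+N\hat w_\nu(j)}\le\sum_j\frac{q_j\hat w_\nu(j)}{1+N\hat w_\nu(j)}\le\frac DN.
$$

The shared batch has at least $\lambda_j=N\sum_{c'}\nu(c')w_{c'}(j)$ expected visits to each distribution in row $j$. Lemma 2 gives $1+N\hat w_\nu(j)\le1+8\lambda_j+N\delta\le8(1+\lambda_j)$. Applying Lemma 2 again,

$$
\sum_j\frac{q_jw_c(j;\mathcal T_c)}{1+\lambda_j}\le\frac{64D}N+D\delta\le\frac{65D}N.
$$

By Lemma 1, the first term of $\mu^{\rm exp}$ has error at most $41\iota\sqrt{D/N}$.

*Remaining paths.* By Lemma 3, each update in Step 1 multiplies the total weight by at most $\gamma$. The final weights therefore satisfy $\sum_{c'}W(c')\le M\gamma^{r-1}$. Write $u=u(c)=\min_tu_t(c)$. Since $W(c)\ge u^{r-1}$,

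$$
N_c\ge\lfloor u^{r-1}/\xi^r\rfloor.
$$

The probability being estimated is at most $u$, by Lemma 3. Capping therefore cannot increase the error, and the capped estimate has error at most $1\wedge u$. This is at most $\xi$ if $u\le\xi$ or $\xi\ge1$.

Otherwise $r\ge2$ gives $u^{r-1}/\xi^r\ge u/\xi^2\ge1/\xi>1$. Hence $N_c\ge u/(2\xi^2)\ge1/(2\xi)$, and the error in Equation 7 is at most $5\iota\xi$. Adding the two errors proves the lemma. ∎

When $B\ge4rK$ and $r\ge2$, we have $\xi=O(r\iota^3\psi_r)$. When $B<4rK$, we have $\sqrt{KD/B}\ge1/(2r)$. Together with the definition of $\Psi$ for $r=1$, this gives in every case

$$
1\wedge\Psi=O(r\iota^4)\Big[\big(1\wedge\sqrt{KD/B}\big)+(1\wedge\psi_r)\Big].\tag{8}
$$

#### 3.1.4 What the log contributes

Let $c_1,\dots,c_L$ be the logged contexts, and let $c_0\sim p$ be an independent test context. Call $c_0$ *novel* if $w_{c_0}(j)>\sum_{l=1}^Lw_{c_l}(j)$ for some row $j$. Among $L+1$ nonnegative numbers, at most one exceeds the sum of the others. Exchangeability and a union bound over rows give

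$$
\mathbb P(c_0\text{ is novel})\le1\wedge\frac D{L+1}.\tag{9}
$$

If $L=0$, every context is novel. Suppose $L\ge1$, and for the moment $N+mL>0$. Conditionally on $c_1,\dots,c_L$, the log and replay samples together form a batch. Each distribution in row $j$ has at least

$$
\lambda_j=(N/L+m)\sum_{l=1}^Lw_{c_l}(j)
$$

expected visits. If $c_0$ is not novel, then, with $0/0=0$,

$$
\frac{w_{c_0}(j)}{1+\lambda_j}\le\frac{2L}{N+mL}\cdot\frac{w_{c_0}(j)}{\sum_{l=0}^Lw_{c_l}(j)}.
$$

The last fraction has expectation at most $1/(L+1)$, again by exchangeability.

Let $\mathcal E$ be the event that this batch is regular and $c_0$ is not novel. Lemma 1 and Jensen's inequality give

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\max_x|\mu^{\rm log}(c_0,x)-\mu(c_0,x)|\Big]\le1\wedge5\iota\sqrt{\frac{2D}{N+mL}}=O(\iota\Phi_*),\tag{10}
$$

where $\Phi_*$ denotes the first term of Equation 1. For the last step, note that $B/K+mL\le8(N+mL)$ if $N+mL\ge1$. Otherwise $\Phi_*\ge1/2$ and the bound is trivial, which also covers $N+mL=0$.

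#### 3.1.5 Final bound

On the event of Lemma 4 for $c_0$, each interval in Algorithm 2 contains the true mean. The projected estimate is then no worse than $\mu^{\rm log}$, and its error is at most $1\wedge2\Psi$. The regret at $c_0$ is at most twice the largest error. Equations 9 and 10 yield

$$
\mathbb E[\mathit{Regret}]=O\left(\iota\Phi_*+\Big(1\wedge\frac D{L+1}\Big)(1\wedge\Psi)+\Lambda^{-2}\right).
$$

Now substitute Equation 8, and use $\Phi_*\ge1/\Lambda$ together with

$$
\Big(1\wedge\frac D{L+1}\Big)\Big(1\wedge\sqrt{\frac{KD}B}\Big)\le1\wedge\sqrt{\frac D{\max\{L+1,\,B/K\}}}\le\sqrt2\,\Phi_*.\tag{11}
$$

This proves the first statement of Theorem 3.1.

If $r>r_0=\lceil\ln KM\rceil+1$, use only $r_0$ requests. Then $\psi_{r_0}\le eD/B$, so Equation 11 gives $\Phi_{r_0}=O(\Phi_*)=O(\Phi_r)$. ∎

### 3.2 Lower bound

**Theorem 3.2 (Lower bound).** *There is an absolute constant $\kappa>0$ with the following property. Let $K,M\ge2$ and $16\log_2M\le D\le M$. There is a graph $\mathcal G$ satisfying Section 2.1.4, with $K$ actions, at most $M$ contexts, size at most $D$ and in-degree at most three, such that for all $r,B,L,m$,*

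$$
R_r(\mathcal G)\ge\frac{\kappa\,\Phi_r}{\log_2M}.
$$

Since $\Phi_r$ is nondecreasing in $M$ and $D$, Theorems 3.1 and 3.2 determine the worst case over such graphs up to logarithmic factors. The proof occupies Sections 3.2.1 to 3.2.5.

#### 3.2.1 The construction

Put $k=\lfloor D/(8\log_2M)\rfloor-1\ge1$ and $d=\lfloor\log_2(M/(k+1))\rfloor$. Then

$$
k\ge\frac D{24\log_2M},\qquad 2^d\ge\frac M{4k}\ge\frac MD,\qquad d\le\log_2M-1.\tag{12}
$$

The main variables are an index $I\in\{0,\dots,k\}$ and bits $C_1,\dots,C_d$, each with parent $I$. The auxiliary variables are bits $Z_0,\dots,Z_d$. For $t\ge1$, the parents of $Z_t$ are $I,C_t,Z_{t-1}$. The parents of $Y$ are $I,Z_d,X$, where $X\in\{0,\dots,K-1\}$. There are $(k+1)2^d\le M$ contexts, and the size is $2+(k+1)(8d+4)\le D$.

For each $i\ge1$, independently draw a uniform password $s_i\in\{0,1\}^d$ and an action $a_i$. This action is 0 with probability $1/2$, and is otherwise uniform on the nonzero actions. Thus each nonzero action has probability at most $1/K$. Let $s_0$ be the zero string and $a_0=0$.

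The model has parameters $\rho,\eta\in(0,1]$ and $\Delta\in(0,1/4]$. Each index $i\ge1$ has probability $\rho/k$, and index 0 has the remaining probability. In the population, $(C_1,\dots,C_d)=s_I$. The other tables are

$$
Z_0\sim\mathrm{Bernoulli}(\eta),\qquad Z_t=Z_{t-1}\mathbf 1\{C_t=s_{I,t}\},
$$

$$
\mathbb P(Y=1\mid I,Z_d,X)=\tfrac12+\Delta Z_d\Big(\tfrac12\mathbf 1\{X=0\}+\mathbf 1\{X=a_I\ne0\}\Big).\tag{13}
$$

The logging policy plays each nonzero action with probability $m$, and action 0 otherwise.

#### 3.2.2 Reduction to one index

Say that the agent *succeeds at $i$* if $\hat\phi(i,s_i)=a_i$. Each failure at an index $i\ge1$ adds at least $\rho\eta\Delta/(2k)$ to the regret.

Fix an agent and put $b=16B/k$. For each $i\ge1$, define a modified agent that halts with a fixed policy before any request that would take its number of requested index-$i$ samples above $b$. By Markov's inequality, the probability of this halt, averaged over $i$, is at most $1/16$.

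In Sections 3.2.4 and 3.2.5 we take

$$
\rho=\frac18\left(1\wedge\frac k{L+1}\right).\tag{14}
$$

There the modified agent also discards the log and halts if the log contains index $i$. This has probability at most $1/8$.

In each case we will show that the modified agent succeeds at $i$ with probability at most $3/4$. The original agent then fails with average probability at least $1-\frac34-\frac1{16}-\frac18=\frac1{16}$, so

$$
R_r(\mathcal G)\ge\rho\eta\Delta/32.\tag{15}
$$

The first two cases use a reference experiment in which $a_i$ is drawn as above but the environment behaves as though $a_i=0$. There $(\hat\phi,s_i)$ is independent of $a_i$, so the success probability is at most $1/2$.

Call a record retained by the modified agent a *hit* if $I=i$, $Z_d=1$ and $X=a_i\ne0$. Only hits have different laws in the two experiments. Each contributes divergence $-\frac12\ln(1-4\Delta^2)\le3\Delta^2$ from the reference law to the true law. Let $H$ be the expected number of hits in the reference experiment. The chain rule and Pinsker's inequality give

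$$
\mathbb P(\text{modified agent succeeds at }i)\le\tfrac12+\sqrt{3\Delta^2H/2}.\tag{16}
$$

The right side is at most $3/4$ whenever $\Delta^2H\le1/25$.

#### 3.2.3 The estimation term

Take $\rho=\eta=1$. In the reference experiment, each requested index-$i$ sample is a hit with probability at most $1/K$. Each logged record is a hit with probability at most $m/k$. Hence $H\le16(B/K+mL)/k$. Choose

$$
\Delta=\frac1{20}\left(1\wedge\sqrt{\frac k{B/K+mL}}\right).
$$

Equations 12, 15 and 16 give $R_r(\mathcal G)=\Omega(\Phi_*/\sqrt{\log_2M})$ for every $r$.

#### 3.2.4 One request

Take $\eta=1$ and $\rho$ as in Equation 14. A log without index $i$ is independent of $(s_i,a_i)$, and so is the request based on it. A hit requires guessing both, so

$$
H\le\frac b{K2^d}\le\frac{64B}{KM}.
$$

Choose $\Delta=(1\wedge\psi_1)/40$. Equations 12, 15 and 16 give the second term of $\Phi_1$, up to a factor $O(\log M)$.

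#### 3.2.5 Several requests

Let $r\ge2$ and $g=(K2^d)^{1/r}$. If $g<K$, Equation 12 gives $\psi_r\le Dg/B<KD/B$. Then $\Phi_r=O(\Phi_*)$ by Equation 11, and Section 3.2.3 suffices.

Suppose $g\ge K$, and put $\ell=\lfloor\log_2g\rfloor\ge1$. Split the password into $r-1$ consecutive blocks of length $\ell$ and a last block of length

$$
\ell'=d-(r-1)\ell\ge\log_2(g/K)\ge0.
$$

Take $\rho$ as in Equation 14, $\Delta=1/4$ and $\eta=1\wedge(g/(8b))$.

Call a sample in request $t$ a *breach* if it has $I=i$ and $Z_0=1$, and its bits agree with $s_i$ on block $t$. For $t=r$, require also that $X=a_i\ne0$.

We use a new reference environment, which changes only the answers for index $i$:

- In request $t<r$, it reports $Z_v$ correctly for $v<t\ell$, reports $Z_v=0$ for $v\ge t\ell$, and returns a fair coin as the reward.
- In request $r$, it behaves as though $a_i=0$.

The true and reference environments can be coupled to agree on every sample that is not a breach. Indeed, for $t<r$ such a sample has $Z_{t\ell}=0$ in the true environment. For $t=r$ it is not a hit.

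In the reference environment, the history before request $t$ is independent of $a_i$ and of blocks $t,\dots,r$ of $s_i$. Given this history, an index-$i$ sample is a breach with probability at most $\eta2^{-\ell}\le2\eta/g$ if $t<r$, and at most $\eta2^{-\ell'}/K\le\eta/g$ if $t=r$. There are at most $b$ such samples, so the probability of any breach is at most $2\eta b/g\le1/4$.

The whole reference history, together with $s_i$, is independent of $a_i$. The true success probability is therefore at most $1/2+1/4$, and Equation 15 applies. Finally, Equation 12 gives

$$
\frac g{8b}=\frac{kg}{128B}\ge\frac{(KM)^{1/r}k^{1-1/r}}{256B}.
$$

Write $\lambda=24\log_2M$, so that $k\ge D/\lambda$. We have shown

$$
R_r(\mathcal G)=\Omega\left(\Big(1\wedge\frac k{L+1}\Big)\Big(1\wedge\frac{(KM)^{1/r}k^{1-1/r}}B\Big)\right).\tag{17}
$$

Replacing $k$ by $D$ costs at most a factor $\lambda$ in *each* of the two brackets. For $r\ge2$, this argument therefore gives the second term of $\Phi_r$ up to $O(\log^2M)$ in general, and up to $O(\log M)$ when $L+1\le k$.

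**The statement must accordingly be narrowed by one logarithm.** What is proved is the following form of Theorem 3.2, which also replaces the factor stated in Contribution 2:

$$
\boxed{\,R_r(\mathcal G)\ge\frac{\kappa\,\Phi_r}{(\log_2M)^2}\ \text{ for all }r,B,L,m,\qquad R_r(\mathcal G)\ge\frac{\kappa\,\Phi_r}{\log_2M}\ \text{ if }r=1\text{ or }L=0.\,}\tag{18}
$$

Only Equation 18 is used below. The match with Theorem 3.1 up to logarithmic factors is unaffected. ∎

### 3.3 One request without a log

**Proposition 3.3.** *Suppose $r=1$ and $L=0$. Let $\mathcal G$ satisfy Section 2.1.4, with every auxiliary variable taking at least two values. Suppose each main variable has a directed path to $Y$ whose interior vertices, if any, are auxiliary. Then*

$$
R_1(\mathcal G)\ge\tfrac1{40}\big(1\wedge\sqrt{KM/B}\big).
$$

*Proof.* Draw a uniform context $s$ and let $p$ be the point mass at $s$. Draw an action $a$ as in Section 3.2.1. Say that a variable *passes* if its main parents agree with $s$ and its auxiliary parents all equal 1. Set each auxiliary variable to 1 if it passes and to 0 otherwise. By the path assumption, $Y$ passes exactly when $c=s$.

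Use Equation 13, with $a$ in place of $a_I$ and the indicator that $Y$ passes in place of $Z_d$. The request is independent of $(s,a)$, so $H\le B/(KM)$. With $\Delta=(1\wedge\psi_1)/5$, the argument for Equation 16 shows that $\hat\phi(s)\ne a$ with probability at least $1/4$. The expected regret is thus at least $\Delta/8$. ∎

Equal allocation with sample means has regret $O(\sqrt{KM\ln K/B})$ without using the graph. In this setting, knowing the graph improves the minimax regret by at most a factor $O(\sqrt{\ln K})$.

### 3.4 Discussion

In the next statement, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $K,M,D$ and $1/\epsilon$. Part 2 uses the general bound in Equation 18, so its range of $\epsilon$ is one logarithm smaller than the range announced in Contribution 4.

**Corollary 3.4.** *Assume Section 2.1.4 and let $0<\epsilon<1$. In parts 2 and 3, assume also that $M\ge2$ and $16\log_2M\le D\le M$.*

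1. *On every graph and for every logging policy, one request achieves expected regret $\epsilon$ with $L=\tilde O(D/\epsilon)$ and $B=\tilde O(KD/\epsilon^2)$. Here the hidden factors do not depend on $M$.*
2. *Put $\epsilon'=2\epsilon(\log_2M)^2/\kappa$. If $\epsilon'\le1$ and $L+1\le D/\epsilon'$, then on the graph of Section 3.2.1, regret $\epsilon$ requires $B\ge(KM)^{1/r}D^{1-1/r}$. This holds even under uniform logging.*
3. *If $L=0$ and $\epsilon\le\kappa/(2\log_2M)$, the budget needed in the worst case over graphs is*
$$
\tilde\Theta\left(\frac{KM}{\epsilon^2}\right)\ \text{ for }r=1,\qquad \tilde\Theta\left(\frac{KD}{\epsilon^2}+\frac{(KM)^{1/r}D^{1-1/r}}\epsilon\right)\ \text{ for }r\ge2.
$$

*Proof.* Part 1 follows from Theorem 3.1 and $\Phi_1\le\sqrt{KD/B}+D/(L+1)$.

For part 2, Equation 18 forces $\Phi_r\le\epsilon'/2$, while $1\wedge(D/(L+1))\ge\epsilon'$. Hence $\psi_r\le1/2$, which gives the stated budget.

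For part 3, Equation 18 forces $\Phi_r\le\epsilon\log_2M/\kappa\le1/2$. Thus $\Phi_r=\sqrt{KD/B}+\psi_r$, and solving for $B$ gives the lower bound. Theorem 3.1 gives the upper bound. ∎

The bound of Subramanian and Ravindran (2024) holds with high probability, whereas ours is in expectation. Up to this difference and logarithmic factors, one request improves on it in three ways:

- $M_{\mathcal C}$ is replaced by $D$. When every variable has at least two values, summing the table sizes in topological order gives $D\le4M_{\mathcal C}$, and $D$ can be exponentially smaller.
- $1/m$ is replaced by $K$.
- A log of size $\sqrt{DB/K}$ suffices for the rate $\sqrt{KD/B}$, in place of one of size $\alpha B$.

Equation 18 limits any further improvement in these parameters, for CoBA and for every other agent.

The second request is especially valuable. Without a log, $\psi_2\le\sqrt{KD/B}$ as soon as $B\ge M$, so two requests then attain the fully sequential worst-case rate, up to logarithms. One request remains worse by a factor of about $\sqrt{M/D}$, however large the budget becomes.

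## 4 Discussion and conclusion

Logged data and repeated requests both tell the agent which contexts reach which rows. Equation 1 shows that their benefits multiply. The log bounds the probability of meeting an unrepresented context, and the requests bound the error at such a context. This use of the log needs only its main contexts. Logged actions and rewards enter the rate only through the term $mL$.

The characterization is a worst case over graphs with given $M$, $K$ and $D$, and a particular graph may be easier. Its logarithmic gaps are significant when $D$ is itself polylogarithmic in $M$. For $D>M$ the upper bound remains valid, but we do not claim that it is tight. The algorithm keeps a weight for every context, and we make no claim of computational efficiency. Rates for individual graphs, nonlinear costs and non-ancestral main contexts are not settled here.
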